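# Inference for Local Gradual Operators in Belief Change Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decrement and improvement operators divide a contraction or a revision into small steps. We determine what these steps can compute. We consider operators that succeed after finitely many repetitions, obey the Darwiche–Pearl order postulates, and never reverse a strict preference in one step. In addition, we assume either that a fixed rule moves each plausibility layer by inspecting boundedly many neighbouring layers (locality), or that the progress postulate of Sauerwald and Beierle holds for believed inputs. Starting from the lexicographic order on worlds, every such operator can encode the models of any quantified Boolean formula in its belief set, using polynomially many clauses as inputs. Inference is therefore PSPACE-hard, and it is PSPACE-complete in the local case. We obtain PSPACE-completeness for one-, half- and best-improvement, and for the last two even from a state of complete ignorance.

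## 1 Introduction

The AGM theory [1] describes how an agent should accept or give up a belief. For repeated changes, Darwiche and Pearl [3] equip the agent with a total preorder on worlds and constrain how this order evolves. Corresponding constraints are available for contraction [8].

Gradual belief change lets an input take effect only after several repetitions. Konieczny and Pino Pérez [7] introduced improvement operators as gradual revisions. With Medina Grespan they studied the soft improvement operators, which never reverse a strict preference in a single step [6]. Sauerwald and Beierle [12] introduced decrement operators as gradual contractions, aiming at a formal account of how beliefs and routines fade. One of their postulates demands progress: a counter-world of the input must catch up with any model of the input directly below it.

For this aim it matters whether a limited agent can keep track of the outcome of such steps. For non-gradual change, much is known. Eiter and Gottlob [4] located the common one-step operators low in the polynomial hierarchy. Liberatore [9, 10] showed that polynomially many satisfiability tests suffice for the common iterated revisions and for most mixtures of the usual operators. Gradual change has been studied computationally on ranking functions [14]. Higher complexity is known for nested counterfactuals, where alternation is written into the query [5], and for operators designed to simulate Turing machines [13]. We know of no complexity classification for gradual operators on total preorders.

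We show that these operators are much harder than their small steps suggest. The cause is that a total preorder has no empty layers. When a world leaves a layer, the layer survives exactly if some other world remains in it, and later steps can detect this. One input performs this existential test in exponentially many places at once, and the tests can be nested.

The main contributions are:

- A universality theorem for all gradual operators that are local or progressive (Definitions 1–3). From the lexicographic order, polynomially many steps produce a belief set encoding any given quantified Boolean formula.
- PSPACE-hardness of inference for all these operators, PSPACE-completeness for the local ones, and a conditional lower bound on the size of their belief sets.
- PSPACE-completeness for soft versions of the two decrement types of [12], and for the three soft improvement operators singled out in [6].

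Section 2 provides the background. Section 3 defines the classes of operators, and Section 4 states the main theorems and their limits. Section 5 treats specific operators, and Section 6 concludes. The proofs are in the appendix.

## 2 Background

Let $\Sigma$ be a finite propositional signature with set of worlds $\Omega$, and let $[\alpha]$ be the set of models of $\alpha$. A *term* is a consistent conjunction of literals, and a *clause* is the negation of a term. Worlds are identified with complete terms. QBF abbreviates quantified Boolean formula, and free variables are allowed.

A total preorder $\le$ divides $\Omega$ into nonempty *layers* $L_0<L_1<\cdots$. We write $\omega\simeq\omega'$ for worlds in the same layer, and $\omega\ll\omega'$ if $\omega'$ lies in the layer directly above that of $\omega$. Given an ordering of $\Sigma$, the *lexicographic order* compares worlds as binary numbers. Its least world $\omega_0$ makes all variables false.

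The *counter-worlds* of $\alpha$ are the models of $\neg\alpha$. With respect to $\alpha$, a layer has one of three *types*. It is *untouched* if it contains no counter-world, *pure* if it contains only counter-worlds, and *mixed* otherwise.

We use two standard facts [16]. Deciding the truth of a closed QBF is PSPACE-complete. The words of length $n$ in a PSPACE language are the models of a QBF of size polynomial in $n$. As usual, $\Delta_2^p$ is polynomial time with an NP oracle.

### 2.1 Epistemic States and Belief Changes

An epistemic state $\Psi$ has a consistent belief set $\mathrm{Bel}(\Psi)$ with models $[\Psi]$. A belief change operator $\circ$ maps a state and a formula to a state. Since we study complexity, an operator is always given for every finite signature. We write $\Psi\circ^n\alpha$ for $n$ applications of $\alpha$.

A *strong faithful assignment* [7] gives each state a total preorder $\le_\Psi$ with lowest layer $[\Psi]$, such that replacing the inputs of a sequence by equivalent formulas does not affect the resulting order. We assume that every total preorder is assigned to some state. A state may contain more information than its order. It is *ignorant* if its order has only one layer.

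### 2.2 Decrement Operators

An operator is *hesitant* if for all $\Psi$ and $\alpha\not\equiv\top$ there is an $n\ge0$ with $\alpha\notin\mathrm{Bel}(\Psi\circ^n\alpha)$. The state reached for the least such $n$ is $\Psi\bullet\alpha$. For tautologies, $\Psi\bullet\alpha=\Psi$. By [12, Theorem 1], the *weak decrement operators* are the hesitant operators with a strong faithful assignment such that
$$[\Psi\bullet\alpha]=[\Psi]\cup\min([\neg\alpha],\le_\Psi).$$

The following conditions on a single step are also from [12]. In (DR10)–(DR13), $\omega_1\models\neg\alpha$ and $\omega_2\models\alpha$.

- **(DR8)** $\le_\Psi$ and $\le_{\Psi\circ\alpha}$ agree on $[\alpha]$.
- **(DR9)** $\le_\Psi$ and $\le_{\Psi\circ\alpha}$ agree on $[\neg\alpha]$.
- **(DR10)** If $\omega_1\le_\Psi\omega_2$, then $\omega_1\le_{\Psi\circ\alpha}\omega_2$.
- **(DR11)** If $\omega_1<_\Psi\omega_2$, then $\omega_1<_{\Psi\circ\alpha}\omega_2$.
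- **(DR12)** If $\omega_2\ll_\Psi\omega_1$, then $\omega_1\le_{\Psi\circ\alpha}\omega_2$.
- **(DR13)** If $\omega_2\in[\Psi]$, then $\omega_2\le_{\Psi\circ\alpha}\omega_1$.

The first four are the Darwiche–Pearl conditions for contraction. (DR12) is the progress postulate.

### 2.3 Improvement Operators

To keep one notation, we read an improvement operator $\square$ through negation, putting $\Psi\circ\alpha=\Psi\mathbin\square\neg\alpha$. A soft improvement operator [6] is then hesitant and satisfies (DR8)–(DR11), together with the following condition for $\omega_1\models\neg\alpha$ and $\omega_2\models\alpha$:

- **(soft)** If $\omega_2<_\Psi\omega_1$, then $\omega_2\le_{\Psi\circ\alpha}\omega_1$.

We take the following descriptions of the three operators of [6] as definitions. To *split* a mixed layer means to put its counter-worlds into a new layer directly below its other worlds.

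- *One-improvement*, the operator of [7], lowers the layer index of each counter-world by one and deletes empty layers.
- *Half-improvement* splits every mixed layer. Each layer that was pure joins the models of $\alpha$ in the layer directly below it, if there are any.
- *Best-improvement* splits every mixed layer and does nothing else, provided there is a mixed layer. Otherwise it acts like half-improvement.

## 3 Gradual Operators

We start with a class that covers both kinds of gradual change.

**Definition 1 (Gradual Operator).** A *gradual operator* is a hesitant operator together with a strong faithful assignment satisfying (DR8)–(DR11) and (soft).

Condition (soft) is not among the postulates of [12]. We add it to express that a step is small.

**Proposition 1.** Every gradual operator is a weak decrement operator.

The progress postulate has to be restricted. Suppose that $L_0$ contains distinct worlds $\mu,\nu$ and that $\omega\in L_1$. After a step with input $\mu$, (DR12) gives $\omega\le\mu$, (DR13) gives $\mu\le\nu$, and (DR9) gives $\nu<\omega$. So these three postulates cannot all hold in such a state. The offending input is not believed, and we ask for progress only on believed inputs.

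**Definition 2 (Progressive Operator).** A gradual operator is *progressive* if (DR12) holds whenever $\alpha\in\mathrm{Bel}(\Psi)$.

A progressive operator may use arbitrary further information in its states. Our second class has no progress postulate and is instead described by a finite rule.

Call a pair $\omega_1\models\neg\alpha$, $\omega_2\models\alpha$ *critical* if $\omega_2\simeq_\Psi\omega_1$ or $\omega_2\ll_\Psi\omega_1$. A gradual operator can change the comparison of critical pairs only. Indeed, (DR8), (DR9) and (DR11) cover all other cases except $\omega_2<_\Psi\mu<_\Psi\omega_1$. In that case, one of the two inequalities stays strict by (DR8) or (DR9), and the other survives weakly by (soft).

**Definition 3 (Local Operator).** A gradual operator is *local* if there are $\rho\ge1$ and one rule, common to all states and signatures, that determines the new comparison of each critical pair from:

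1. whether $\omega_2\simeq_\Psi\omega_1$ or $\omega_2\ll_\Psi\omega_1$;
2. whether $\alpha\in\mathrm{Bel}(\Psi)$;
3. the types of the $2\rho+1$ layers centred at the layer of $\omega_1$, with missing layers marked as absent.

We call the data in item 3 the *window* of that layer. One- and half-improvement are local.

**Example 1.** Table 1 shows two steps of a progressive operator. All worlds not shown lie higher. The layer left by $\omega_2$ survives exactly if it contains $\mu$ or $\nu$. If it survives, giving up $\neg\omega_3$ afterwards takes three steps. Otherwise it takes two. The time needed to forget one belief thus records a disjunction about other worlds.

| | $\Psi_1$ | $\Psi_1\circ\neg\omega_2$ | $\Psi_2$ | $\Psi_2\circ\neg\omega_2$ |
|---|---|---|---|---|
| Layer 3 | $\omega_3,\nu$ | $\omega_3,\nu$ | $\omega_3,\mu,\nu$ | |
| Layer 2 | $\omega_2,\mu$ | $\mu$ | $\omega_2$ | $\omega_3,\mu,\nu$ |
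| Layer 1 | $\omega_1$ | $\omega_1,\omega_2$ | $\omega_1$ | $\omega_1,\omega_2$ |
| Layer 0 | $\omega_0$ | $\omega_0$ | $\omega_0$ | $\omega_0$ |

*Table 1. A layer survives or disappears.*

## 4 The Power of Gradual Operators

The main result is that every operator in either class can nest this effect to arbitrary depth.

**Theorem 1 (Universality).** Fix a gradual operator $\circ$ that is local or progressive. Given a QBF $F$ with free variables $Z$, one can compute in polynomial time an ordered signature $\Sigma\supseteq Z$, a term $\tau$ over $\Sigma\setminus Z$ with $\omega_0\not\models\tau$, and clauses $\alpha_1,\dots,\alpha_t$ with $\alpha_t=\neg\tau$, such that
$$[\Lambda\circ\alpha_1\circ\cdots\circ\alpha_t]=\{\omega_0\}\cup[\tau\wedge F]$$
for every state $\Lambda$ whose order is lexicographic.

The number $t$ counts single steps. The operator $\bullet$ is not used.

An instance of the *inference problem* consists of formulas $\alpha_1,\dots,\alpha_t,\beta$ and a Boolean circuit assigning a natural number, in binary, to each world. The question is whether $\beta\in\mathrm{Bel}(\Psi\circ\alpha_1\circ\cdots\circ\alpha_t)$, where $\Psi$ orders the worlds by these numbers. If several states have this order, any choice may be fixed.

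**Theorem 2 (Complexity).** Inference is PSPACE-hard for every gradual operator that is local or progressive. This holds even if the initial order is lexicographic, all inputs are clauses, and $\beta=\alpha_t$. For every local gradual operator, inference is PSPACE-complete.

So it is already hard to tell whether the belief currently being decremented has been given up. Moreover, unlimited preprocessing is unlikely to help. The next statement uses the approach of Cadoli et al. [2] to the size of revised knowledge bases.

**Corollary 1.** Let $\circ$ and $\Lambda$ be as in Theorem 1, and let $k\ge0$. Suppose that the belief sets $\mathrm{Bel}(\Lambda\circ\alpha_1\circ\cdots\circ\alpha_t)$ have descriptions of size polynomial in $|\Sigma|$ and the total input length, for which model checking is in $\Sigma_k^p$. Then $\mathrm{PSPACE}\subseteq\Sigma_k^p/\mathrm{poly}$.

Three operators show the role of the assumptions. Each leaves the state unchanged if $\alpha$ is a tautology or is not believed. Otherwise they act as follows.

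- *Ranking decrement* has ranking functions [15] as states and subtracts one from the rank of every counter-world. It is gradual, but it remembers empty ranks. Its initial ranks are the values of the circuit, shifted to have minimum zero.
- *Minimal decrement* moves only the most plausible counter-worlds to the next lower layer. It is gradual and acts on total preorders, but it is neither local nor progressive.
- *Moderate contraction* (cf. [11]) puts $[\Psi]\cup\min([\neg\alpha],\le_\Psi)$ into the lowest layer. The remaining counter-worlds follow, and then the remaining models, each in their old order. It satisfies (DR8)–(DR13) for believed inputs, but not (soft).

**Proposition 2.**

(a) Inference for these three operators is in $\Delta_2^p$. For ranking decrement it is in P if the initial rank of each world is its value as a binary number.

(b) For a local gradual operator, inference is decidable with an NP oracle in time polynomial in the instance size and the largest number of layers that occurs during the sequence.

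Part (a) isolates the cost of deleting empty layers. From the same initial order, lowering counter-worlds by one has polynomial-time inference if empty layers are kept, and PSPACE-complete inference if they are deleted.

## 5 Specific Gradual Operators

Sauerwald and Beierle distinguish two types of decrement by their treatment of ties. In their terminology, the counter-worlds of a mixed layer are *frontal* if the layer directly below contains no model of $\alpha$ and the layer directly above contains no counter-world. Type 1 breaks such ties, and type 2 keeps them.

We define a soft version of each type. Both do nothing if $\alpha$ is not believed. Otherwise, $\circ_1$ lowers the layer index of every counter-world by one and deletes empty layers. Under $\circ_1$, the two parts of a frontal mixed layer become two consecutive layers containing no other worlds. The operator $\circ_2$ acts like $\circ_1$ but keeps these two parts together. Both operators are gradual, progressive and local with $\rho=1$, and both satisfy (DR13).

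**Theorem 3 (Specific Operators).**

(a) Inference is PSPACE-complete for $\circ_1$, $\circ_2$, one-improvement, half-improvement and best-improvement.

(b) For half- and best-improvement, this remains true if the initial state is ignorant.

(c) Let a QBF $F(Z,R)$ define the graph of a function $\kappa$ from assignments of $Z$ to natural numbers, written in binary in $R$. For half- and best-improvement, one can compute in polynomial time a term $\tau$ over new variables and a sequence of inputs with the following property. In the state reached from ignorance, for every consistent $\gamma$ over $Z$, the most plausible models of $\tau\wedge\gamma$, restricted to $Z$, are exactly the $\kappa$-minimal models of $\gamma$.

Part (c) extends universality from belief sets to whole plausibility orders. Part (b) separates the operators. A step of $\circ_1$, $\circ_2$ or one-improvement adds at most one layer. By Proposition 2(b), inference for these three is in $\Delta_2^p$ when the initial state has polynomially many layers.

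## 6 Discussion and Future Work

Small changes to a total preorder are hard to follow. Once a gradual operator is local or progressive, no choice of the remaining details avoids PSPACE-hardness on succinctly given orders. This bears on the use of such operators as models of forgetting. Proposition 2 gives three ways to stay gradual at a lower cost: keep numerical ranks, move only the most plausible counter-worlds, or bound the number of layers.

Our clauses have unbounded length, and we do not know whether literals suffice as inputs. We have also not classified rules that move worlds a bounded distance but violate (soft). Finally, our upper bound concerns explicitly listed steps. One application of $\bullet$ may abbreviate exponentially many steps, and the complexity of sequences of such contractions is left open.

## References

1. C. E. Alchourrón, P. Gärdenfors, D. Makinson. On the logic of theory change: Partial meet contraction and revision functions. *J. Symb. Log.* 50(2), 1985.
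2. M. Cadoli, F. M. Donini, P. Liberatore, M. Schaerf. The size of a revised knowledge base. *Artif. Intell.* 115(1), 1999.
3. A. Darwiche, J. Pearl. On the logic of iterated belief revision. *Artif. Intell.* 89, 1997.
4. T. Eiter, G. Gottlob. On the complexity of propositional knowledge base revision, updates, and counterfactuals. *Artif. Intell.* 57, 1992.
5. T. Eiter, G. Gottlob. The complexity of nested counterfactuals and iterated knowledge base revisions. *J. Comput. Syst. Sci.* 53(3), 1996.
6. S. Konieczny, M. Medina Grespan, R. Pino Pérez. Taxonomy of improvement operators and the problem of minimal change. *KR*, 2010.
7. S. Konieczny, R. Pino Pérez. Improvement operators. *KR*, 2008.
8. S. Konieczny, R. Pino Pérez. On iterated contraction: syntactic characterization, representation theorem and limitations of the Levi identity. *SUM*, 2017.
9. P. Liberatore. The complexity of iterated belief revision. *ICDT*, 1997.
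10. P. Liberatore. On mixed iterated revisions. arXiv:2104.03571, 2021.
11. R. Ramachandran, A. C. Nayak, M. A. Orgun. Three approaches to iterated belief contraction. *J. Philos. Log.* 41, 2012.
12. K. Sauerwald, C. Beierle. Decrement operators in belief change. arXiv:1905.08347, 2019.
13. K. Sauerwald, C. Beierle. Iterated belief change, computationally. arXiv:2202.08856, 2022.
14. N. Schwind, S. Konieczny, J.-M. Lagniez, P. Marquis. On computational aspects of iterated belief change. *IJCAI*, 2020.
15. W. Spohn. Ordinal conditional functions: A dynamic theory of epistemic states. In *Causation in Decision, Belief Change, and Statistics*, vol. II, 1988.
16. L. J. Stockmeyer, A. R. Meyer. Word problems requiring exponential time. *STOC*, 1973.

## A Proofs

Theorem 1 rests on four lemmas. The first two show that all operators in question behave in one of two ways on sufficiently scattered inputs. The other two use such inputs to eliminate one variable at a time.

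**Proposition 1.** *Every gradual operator is a weak decrement operator.*

*Proof.* Let $\alpha\in\mathrm{Bel}(\Psi)$. By (DR8) and (soft), the worlds of $[\Psi]$ remain minimal after a step with $\alpha$, and no other model of $\alpha$ becomes minimal. By (DR9), the set $\min([\neg\alpha],\le_\Psi)$ is unchanged, and either exactly these counter-worlds become minimal or none do. Hesitance now gives the equation of Section 2.2. ∎

In Lemmas 1–4, $\circ$ is a fixed gradual operator that is local or progressive. If it is progressive, put $\rho=1$. Otherwise take $\rho$ from Definition 3. Put
$$D=4\rho+1.$$
An input is *sparse* in a state if every touched layer has $\rho$ untouched layers directly below it and $\rho$ untouched layers directly above it. In particular, a sparse input is believed.

**Lemma 1.** There is $s\in\{1,2\}$ such that a step with a sparse input has exactly the following effects. Every pure layer joins the layer below it. If $s=1$, the counter-worlds of every mixed layer join the layer below it. If $s=2$, every mixed layer is split.

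*Proof.* By (DR8) and (DR9), it suffices to locate the set $C$ of counter-worlds of a touched layer $L_i$ among the models of the input. For a progressive operator, (DR12) and (soft) tie $C$ with $L_{i-1}$, so $s=1$.

Let $\circ$ be local. We first show:

(∗) If the input is believed and no other layer within distance $\rho$ of $L_i$ is touched, then $C$ changes its place among the models of the input.

Suppose not, and take $\alpha'$ with $[\neg\alpha']=C$. This input is believed and gives $L_i$ the same window. By locality, a step with $\alpha'$ leaves the entire order unchanged. The same then holds for each repetition, contradicting hesitance.

Now let the input be sparse. By (soft), $C$ does not pass below $L_{i-1}$. By (DR10) and (DR11), it does not move up. If $L_i$ is pure, (∗) leaves only a tie with $L_{i-1}$. If $L_i$ is mixed, $C$ either ties with $L_{i-1}$ or lies strictly between $L_{i-1}$ and $L_i\setminus C$. All mixed layers of sparse inputs have the same window, so the same alternative is always taken. ∎

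Lemma 1 provides two moves for a term $\theta$ such that $\neg\theta$ is sparse.

- If all touched layers are pure, we *drop* $\theta$ by applying $\neg\theta$ once. Each touched layer joins the layer below it.
- If all touched layers are mixed, we *push* $\theta$ by applying $\neg\theta$ exactly $s$ times. Every $\theta$-world moves to the next lower layer, and the layers are otherwise as before. For $s=2$, the input is still sparse after the split, so Lemma 1 also applies to the second step.

**Lemma 2.** There is a constant $c\ge1$ with the following property. Suppose that $\Psi$ has more than $\rho+D$ layers, each containing a model of $\neg\tau$, and that $[\tau]\subseteq L_\rho\cup L_{\rho+D}$. Then
$$[\Psi\circ^c\neg\tau]=[\Psi]\cup(L_\rho\cap[\tau]).$$

*Proof.* For a progressive operator, $c=1$ works by (DR12) and (soft). Let $\circ$ be local.

The order on $[\neg\tau]$ stays fixed. Give a $\tau$-world *height* $i$ if it is tied with $L_i\setminus[\tau]$, and height $i-\frac12$ if it lies strictly between $L_{i-1}\setminus[\tau]$ and $L_i\setminus[\tau]$. By (soft), a step lowers a positive height by at most one, and not below zero. So during the first $2\rho$ steps, the $\tau$-worlds from $L_{\rho+D}$ keep height at least $D-\rho=3\rho+1$. They neither become minimal nor enter the window of the $\tau$-worlds from $L_\rho$.

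If $L_\rho$ contains $\tau$-worlds, their window therefore depends only on their height. By (∗), each step lowers this height by at least $\frac12$ until it is zero. This takes a number $c\le2\rho$ of steps that depends only on the local rule. If $L_\rho$ contains no $\tau$-world, these $c$ steps leave the lowest layer unchanged. ∎

We now describe the states used in the construction. The signature consists of a set $Y$ of least significant variables, followed by $v_1,\dots,v_N$ in increasing significance. A *$j$-block* is the set of all worlds with given values of $v_{j+1},\dots,v_N$.

A *$(j,K)$-grid* is a state together with a list of terms over $Y\cup\{v_1,\dots,v_j\}$, called *groups*, whose model sets partition $\Omega$. Thus every group meets every $j$-block. The groups comprise *pads* $b_1,\dots,b_D,u_1,\dots,u_D$, *anchors* $a_1,\dots,a_K$, and any number of *mobile* groups. We require:

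- **(G1)** Each $j$-block is a union of $K+2D$ consecutive layers, and the blocks occur in lexicographic order.
- **(G2)** In each block, the lowest $D$ layers are exactly its intersections with $[b_1],\dots,[b_D]$, in this order. The highest $D$ layers are likewise given by $u_1,\dots,u_D$. The layers in between are called *positions* $1,\dots,K$, from bottom to top. Position $i$ contains all $a_i$-worlds of the block.
- **(G3)** In each block, distinct positions met by the same group differ by more than $\rho$.

Sparsity will follow from one observation. An input is sparse if it touches no pad and, within each block, there are at least $\rho$ untouched layers between any two touched layers.

Put $q=3-s$. A $(j,K)$-grid *stores* a function $f:\Omega\to\{0,1\}$ *at* $p\ge0$ if $K\ge p+3D$ and there are mobile groups $g_1,\dots,g_D$ such that:

- every $g_i$-world $\omega$ is at position $p+qi+Df(\omega)$;
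- all other mobile groups lie at positions greater than $p+2D$.

The $g_i$-worlds with $f=0$ form the *low part* of $g_i$, and the others form its *high part*. The input sequences in the next two lemmas depend only on the groups and the numerical parameters, and not on $f$.

**Lemma 3 (Merging).** From a $(j-1,K)$-grid with $G$ groups, $O(KG)$ clause inputs lead to a $(j,K)$-grid with $G+2D$ groups. The anchors and the old mobile groups are retained, and their worlds keep their position numbers. There are $2D$ new mobile groups, all at position $K$. In particular, a function stored at $p$ is still stored at $p$.

*Proof.* Write $v=v_j$. A $j$-block consists of a lower half, where $v$ is false, directly followed by an upper half, where $v$ is true. The new pads are $b_i\wedge\neg v$ and $u_i\wedge v$. None of the following inputs touches them.

1. Drop $u_1\wedge\neg v,\dots,u_D\wedge\neg v$ and then $b_1\wedge v,\dots,b_D\wedge v$. When its turn comes, each is a pure layer directly above position $K$ of the lower half, and it joins that position. These terms are the new mobile groups. There are now $2K$ layers between the new pads, each containing anchor worlds.

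2. For each old mobile group $g$, push $g\wedge v$ exactly $K$ times. The anchors make all touched layers mixed, and (G3) gives sparsity. Each world moved arrives at its own position number in the lower half.

3. The $K$ upper positions now contain only anchor worlds. For $i=1,\dots,K$, drop $a_i\wedge v$ onto position $K$ of the lower half, and push it $K-i$ times.

Each input in steps 1 and 3 touches one layer per $j$-block, so it is sparse. The result satisfies (G1) and (G2).

For (G3), the positions that a group occupies in the two halves must also be compatible. We therefore require and maintain (G3) in the following uniform form, which is from now on part of the definition of a grid:

- **(G3′)** For each group, any two distinct position numbers that it occupies, in the same block or in different blocks, differ by more than $\rho$.

This implies (G3). It is preserved here, because the old mobile groups keep their position numbers and every new mobile group occupies only position $K$. ∎

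For a Boolean function $f$, put $\mathsf N_v f=\neg(f|_{v=0}\wedge f|_{v=1})$.

**Lemma 4 (Elimination).** Let a $(j-1,K)$-grid with $G$ groups store $f$ at $p\ge3D$, where $f$ depends only on $v_j,\dots,v_N$. Then $O(KG)$ clause inputs lead to a $(j,K')$-grid with $G+2D$ groups that stores $f'=\mathsf N_{v_j}f$ at $p-3D$. Here $K'\in\{K,K-D\}$.

*Proof.* Apply Lemma 3. Each $g_i$ meets both halves of each $j$-block. Hence its low part is nonempty in a block exactly if $f'=1$ there.

Choose $D$ of the new mobile groups, $h_1,\dots,h_D$, and push each from position $K$ to
$$e=p+qD+q-1.$$
Until the end of the proof, position numbers name the layers as they are at this moment. We continue in three phases.

*Phase 1: giving the low parts their own layers.*

- Let $s=2$, so $q=1$ and $e=p+D$. Apply each $\neg g_i$ once. Every nonempty part of $g_i$ becomes a layer directly below its former position. The high parts stay above $e$. The low parts add $D$ layers between $p$ and $e$ if $f'=1$, and none otherwise.

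- Let $s=1$, so $q=2$ and $e=p+2D+1$. Since $D$ is odd, all high parts have odd distance from $p$. Thus position $p+2i$ contains only its anchor and the low part of $g_i$, for $i=1,\dots,D$. Apply each $\neg a_{p+2i}$ once. Whether its layer is pure or mixed, the anchor joins position $p+2i-1$. All $D$ layers $p+2i$ survive if $f'=1$, and all disappear otherwise.

These inputs are sparse. In both cases, moving from $e$ to $p$ now takes exactly $D+q-1+Df'$ pushes.

*Phase 2: measuring.* For $i=1,\dots,D$, push $h_i$ exactly
$$(D+q-1)+(3D-qi)$$
times. Before each push, $h_i$ lies in one layer per block and shares it with other worlds, so the push is admissible. The group arrives at position
$$p-3D+qi+Df'.$$
This position lies between $1$ and $p$, where no layer was created or deleted.

*Phase 3: restoring a common shape.*

- Let $s=2$. Drop each $g_i$. Its parts are still pure layers, separated by $D$ anchor layers. Each joins the position directly below its original one. Hence the position numbers of $g_i$ still differ by $D$, and $K'=K$.

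- Let $s=1$. Apply $\neg g_i$ once for $i=D,\dots,1$, in this order. The low part, if present, joins $p+2i-1$, and its layer disappears. At that time all layers $p+2i'$ with $i<i'\le D$ are already gone. So the high part moves from $p+2i+D$ to $p+2i+D-2$ if $2i+D-1\le2D$, and to $p+2i+D-1$ otherwise. These destinations are the same in every block.

  Before and after the step, the places of the two parts are separated by the anchor layers
  $$p+2i+1,\ p+2i+3,\ \dots,\ p+2i+D-4.$$
  There are $(D-3)/2\ge\rho$ of them. This gives sparsity, and (G3′) for $g_i$.

  Every block has now lost the same $D$ positions. Declare the $D$ moved anchors mobile and renumber the positions, so $K'=K-D$.

In both cases, each $h_i$ occupies at most two position numbers, which differ by $D$. Each former anchor occupies one. The mobile groups not moved after the merging lie above all deleted layers, so their differences are unchanged. Thus (G1), (G2) and (G3′) hold.

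All mobile groups other than the $h_i$ lie at positions at least $p>(p-3D)+2D$, and $K'\ge p$. Hence the groups $h_i$ store $f'$ at $p-3D$. ∎

**Theorem 1 (Universality).** *For a local or progressive gradual operator and a QBF $F$, a polynomial-time computable sequence of clauses leads from the lexicographic order to a state with models $\{\omega_0\}\cup[\tau\wedge F]$. Here $\tau$ is a term over new variables, $\omega_0\not\models\tau$, and the last input is $\neg\tau$.*

*Proof.* *Normal form.* Using auxiliary existential variables, write $\neg F$ in prenex form with a matrix $C_1\wedge\dots\wedge C_r$ of non-tautological clauses. Take distinct complete terms $\sigma_1,\dots,\sigma_r$ over $O(\log r)$ new variables, and quantify these variables universally and innermost. The matrix may then be replaced by
$$f_0=\bigwedge_{l=1}^r(\neg\sigma_l\vee C_l).$$
The assignments falsifying $f_0$ are the models of the pairwise inconsistent terms $\theta_l=\sigma_l\wedge\neg C_l$.

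For a fresh variable $d$, we have $\forall x\,f=\mathsf N_d\mathsf N_x f$ and $\exists x\,f=\mathsf N_x\mathsf N_d f$. So we can list the bound and fresh variables as $v_1,\dots,v_n$ such that the functions $f_j=\mathsf N_{v_j}f_{j-1}$ end with $f_n=\neg F$. Let $v_{n+1},\dots,v_N$ list $Z$.

*Initialisation.* Put $p_0=3Dn$. Choose $Y$ of least size with $2^{|Y|}\ge p_0+6D$, and put $K=2^{|Y|}-3D$. The groups are the complete terms over $Y$. In increasing lexicographic order, name them
$$b_1,\dots,b_D,\quad a_1,\dots,a_K,\quad g_1,\dots,g_D,\quad u_1,\dots,u_D.$$
Starting from $\Lambda$, drop $g_1,\dots,g_D$ in turn. They all join position $K$, and we have a $(0,K)$-grid. Push each $g_i$ to position $p_0+qi+D$. Then push each $g_i\wedge\theta_l$ exactly $D$ times. Since the $\theta_l$ are pairwise inconsistent, each $g_i$-world $\omega$ ends at $p_0+qi+Df_0(\omega)$. So (G3′) holds, and the grid stores $f_0$ at $p_0$.

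*Evaluation.* Apply Lemma 4 for $j=1,\dots,n$. The resulting grid stores $\neg F$ at $0$. Let $\tau$ be the first of the $D$ groups that store it. This term contains no variable of $Z$.

Apply Lemma 3 for $j=n+1,\dots,N$. Only one block remains. The models of $\tau\wedge F$ are at position $q$, and those of $\tau\wedge\neg F$ are at position $q+D$. The lowest layer is still the pad $\{\omega_0\}$, so $\omega_0\not\models\tau$.

*Reading the result.* Position $q$ is the layer $L_{D+q-1}$. Push $\tau$ exactly $D+q-1-\rho$ times. These pushes are admissible: every layer contains a model of $\neg\tau$, the two parts of $\tau$ stay $D$ layers apart, and at least $\rho$ layers remain below and above them. Now $[\tau\wedge F]\subseteq L_\rho$ and $[\tau\wedge\neg F]\subseteq L_{\rho+D}$. By Lemma 2, $c$ further steps with $\neg\tau$ give the required belief set.

The numbers $\rho,s,c,D$ are constants of the operator. Throughout, $K$ and the number of groups are $O(N+1)$. So the sequence consists of $O((N+1)^3+r)$ clauses and is computable in polynomial time. ∎

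**Theorem 2 (Complexity).** *Inference is PSPACE-hard for local or progressive gradual operators, under the restrictions stated in Section 4, and it is in PSPACE for local ones.*

*Proof.* Apply Theorem 1 to a closed QBF $F$. The last input $\neg\tau$ is believed in the final state exactly if $F$ is false. This proves hardness.

For a local operator, let $\le_i$ be the order after $i$ steps. Adjacency of layers, their types, and whether the input is believed are first-order definable in the structure $(\Omega,\le_{i-1},[\alpha_i])$. Only critical pairs change, and they follow a finite rule. Hence one fixed first-order formula defines $\le_i$ in this structure.

Evaluate this formula recursively, running through $\Omega$ for each quantifier and using the circuit for $\le_0$. The recursion has depth $t$, and each level stores a constant number of worlds. So $\le_t$ is decidable in polynomial space. The same is then true of whether all its minimal worlds satisfy $\beta$. ∎

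**Corollary 1.** *Polynomial-size descriptions with model checking in $\Sigma_k^p$ imply $\mathrm{PSPACE}\subseteq\Sigma_k^p/\mathrm{poly}$.*

*Proof.* Let $F_n$ be a polynomial-size QBF defining the words of length $n$ in a given PSPACE language. Apply Theorem 1. As advice, take a description of the resulting belief set and an assignment to $\Sigma\setminus Z$ satisfying $\tau$. A word belongs to the language exactly if, together with this assignment, it is a model of the belief set. ∎

**Proposition 2.** *The upper bounds (a) and (b) of Section 4 hold.*

*Proof.* (a) Maintain a circuit whose values induce the current order. By binary search with an NP oracle, find its least value, its least value $m$ on counter-worlds, and its greatest value $m'$ below $m$, whenever these exist. They also show whether the input is believed.

Ranking decrement subtracts one on counter-worlds. Minimal decrement replaces $m$ by $m'$ on counter-worlds. Moderate contraction assigns zero to the new lowest layer and otherwise prefixes two bits to the old value. Each update appends polynomially many gates to one copy of the old circuit. A final oracle call decides the query once the least value is known.

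If the initial ranks are the binary values of the worlds, only worlds of value at most $t$ can reach rank zero in $t$ ranking decrements. Tracking these worlds suffices to decide which inputs are believed and to answer the query.

(b) Enumerate the values of the initial circuit by binary search, and append a table converting them to layer indices. At each step, two oracle calls per layer determine its type. The local rule then gives the new index of a world as a function of its old index and its truth value for the input. Append this table to the circuit and continue. The time and the circuit size are polynomial in the stated parameters. ∎

**Theorem 3 (Specific Operators).** *Statements (a)–(c) of Section 5 hold.*

*Proof.* (a) The first four operators are local, so Theorem 2 applies.

For best-improvement, use the construction for half-improvement, with $\rho=1$ and $s=c=2$. In each of its steps, either all touched layers are mixed or all are pure. This is clear for drops and for both steps of a push. It also holds in Phase 1 of Lemma 4 and in the two final steps. On such inputs the two operators agree, so the conclusion of Theorem 1 holds for best-improvement. The existence of a mixed layer is first-order definable, so the upper bound of Theorem 2 also carries over.

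(b) Starting from ignorance, use the variables as inputs to $\circ$, in decreasing significance. In each step every layer is mixed and is split, with the worlds falsifying the variable placed lower. This produces the lexicographic order in $|\Sigma|$ steps.

(c) Produce the lexicographic order as in (b), and run the construction for $F(Z,R)$ up to the end of the evaluation. The models of $\tau\wedge F$ now lie in one layer, strictly below all other $\tau$-worlds.

Use the variables of $R$ as inputs to $\circ$, most significant first. Each position contains an anchor, and anchors mention only variables of $Y$. So at each of these steps, every layer derived from a position is mixed and is split. No two such layers merge. The worlds of each position thus become ordered by their value of $R$, and the order between positions is preserved.

Every assignment $z$ to $Z$ extends to a model of $\tau\wedge F$, and each such extension has the value $\kappa(z)$ in $R$. Hence the most plausible models of $\tau\wedge\gamma$ restrict to exactly the $\kappa$-minimal models of $\gamma$. ∎
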